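# Rate of convergence of Schröder's method at singular roots of nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single equation, Schröder's method keeps its second order at a multiple root without being given the multiplicity. We ask whether its extension to systems does the same. We consider roots at which the Jacobian has a one-dimensional null space or is zero, and at which the equations without a linear part vanish to a common order $\mu\ge2$. For almost every choice of the two leading Taylor terms of the equations, we prove that the unmodified method converges with order exactly two from a set of starting points that has density one at the root. This covers generic double roots in every dimension. The proof replaces the usual invariant cone by a volume estimate. Examples show that the convergence need not be Q-quadratic, and that the genericity assumption cannot be dropped.

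*Keywords:* Nonlinear system of equations, Schröder's method, singular Jacobian, multiple root, order of convergence

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be smooth, and write $G(x)=F'(x)^{-1}F(x)$ for the Newton correction. Schröder's method for $F(x)=0$ is Newton's method for $G(x)=0$:

$$
x_{k+1}=S(x_k),\qquad S(x)=x-\big(F'(x)-F''(x)G(x)\big)^{-1}F(x). \tag{1}
$$

A step is defined when both inverses exist. For $n=1$ the method goes back to Schröder [14]; see also [9]. Its purpose is to retain quadratic convergence at multiple roots, which are simple roots of $G$.

Steihaug and Suleiman [15] considered (1) for systems and proved quadratic convergence when $F'(x^*)$ is nonsingular. At such a root, Newton's method has the same order without second derivatives, and the Halley class has order three with the same information. It is therefore natural to ask whether (1) keeps the property for which it was designed: *does Schröder's method for systems have order two at a singular root?*

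The scalar argument does not extend. For $n\ge2$ the Jacobian is typically singular on a hypersurface through $x^*$, along which $G$ has poles. A step squares the error only if the direction of the error stays away from a certain cone. Successive directions are governed by a rational map and may approach this cone. Since convergence from a full neighborhood is not available, we use the following notion. Throughout, $n\ge2$ and $|\cdot|$ is the Euclidean norm.

**Definition 1.** Schröder's method has *order two with density one* at $x^*$ if there are $\alpha,\delta_0>0$ and $\kappa>1$ with the following property. Let $0<\delta\le\delta_0$ and $0<r\le\delta^\kappa$. Then every $x_0$ in the ball $|x_0-x^*|\le r$, apart from a subset of relative volume at most $\delta^\alpha$, generates an infinite sequence whose errors $\varepsilon_k=|x_k-x^*|$ satisfy

$$
(\delta\varepsilon_0)^{2^k}\le\varepsilon_k\le(\varepsilon_0/\delta)^{2^k},\qquad
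\lim_{k\to\infty}\frac{\log\varepsilon_{k+1}}{\log\varepsilon_k}=2. \tag{2}
$$

Taking $\delta=r^{1/\kappa}$ shows that the fraction of exceptional starting points decreases like a power of $r$.

The method commutes with affine changes of variables, and it is unchanged when $F$ is multiplied by a constant nonsingular matrix. We may thus put $x^*=0$ and normalize the linear part. For $\mu\ge2$ and $F\in C^{\mu+2}$ we study two kinds of root.

- **(I)** With $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$,
$$F(x)=\big(f(x)+g(x)+O(|x|^{\mu+2}),\ \ y+Q(x)+O(|x|^3)\big).$$
Here $f,g,Q$ are homogeneous polynomials of degrees $\mu,\mu+1,2$.
- **(II)** $F(x)=\Phi(x)+\Psi(x)+O(|x|^{\mu+2})$, where $\Phi,\Psi$ are homogeneous of degrees $\mu,\mu+1$.

We prove that the method has order two with density one for almost every $(f,g,Q)$ in case (I), and for almost every $(\Phi,\Psi)$ in case (II). The remainder terms are arbitrary. Every root with a one-dimensional null space has the form (I) with $\mu=2$. For $\mu\ge3$, the vanishing of the lower order terms is a restriction on the root.

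Newton's method at such roots converges linearly from a starlike domain of density one [4,7]. Faster methods have been obtained from overrelaxed steps matched to the order of the singularity [8,11] and from special tensor models [6]. Others use deflation or rank information [13], auxiliary constants related to the multiplicity [12], auxiliary functions [1], or a homotopy [10]. Some of these, deflation in particular, cover more roots than we do and converge from a full neighborhood. The iteration (1) has no parameter, makes no rank decision and does not enlarge the system. We know of no earlier convergence theorem for it at singular roots of coupled systems.

The expansion of a single step along rays follows the approach of Griewank [7]. Controlling orbits through the integrability of a Jacobian is an idea from complex dynamics; see Favre and Jonsson [5] and Bleher, Lyubich and Roeder [3]. Summability conditions on the distance of an orbit to a singular set appear in Bedford and Diller [2]. In our setting, the exponent lost in one volume estimate exactly matches the doubling gained in one step. The main point of the proof is that this borderline estimate still yields a summable loss.

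Section 2 gives a criterion for order two. Sections 3 and 4 verify it in cases (I) and (II). Section 5 contains examples that delimit the results. Null spaces of dimension strictly between $1$ and $n$ are not treated.

## 2. Framework for singular roots

The letters $c,C$ denote positive constants that may change from line to line, and $\mathbb S$ is the unit sphere.

**Standard Assumptions 1.** The map $F$ is of class $C^{\mu+2}$ near $0$, with $\mu\ge2$. Each component has an expansion

$$F_i=\Phi_i+\Psi_i+O(|x|^{\mu_i+2}),$$

where $\Phi_i,\Psi_i$ are homogeneous polynomials of degrees $\mu_i,\mu_i+1$, and $1\le\mu_i\le\mu$. With $G_0=(\Phi')^{-1}\Phi$ and $B=\Phi'-\Phi''G_0$, the homogeneous polynomial

$$\pi=(\det\Phi')^{n+1}\det B$$

is not identically zero.

Define

$$
H=B^{-1}(\Psi-\Psi'G_0),\qquad \theta_0(x)=\min\{1,|\pi(x/|x|)|\}.
$$

The rational map $H$ is homogeneous of degree two, and $\pi H$ is a polynomial map.

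**Lemma 1.** *Under the Standard Assumptions 1 there are $K,C\ge1$ such that, whenever $0<|x|\le\theta_0(x)^K/C$, the map $S$ is defined and continuously differentiable near $x$, and*

$$
\begin{aligned}
|S-H|+|x|\,\|S'-H'\|&\le C|x|^3\theta_0^{-K},\\
|H|+|x|\,\|H'\|+|x|^2\|H''\|&\le C|x|^2\theta_0^{-K}.
\end{aligned}
$$

**Proof.** The second bound follows from homogeneity and the fact that $\pi H$ is a polynomial.

For the first, write $S_F$ for the map (1) associated with $F$, and let $F_r$ have components $r^{-\mu_i}F_i(r\xi)$. Then $S_F(r\xi)=rS_{F_r}(\xi)$, and $F_r=\Phi+r\Psi+O(r^2)$ in the $C^3$ norm on $|\xi|\le2$.

By (1),

$$(F'-F''G)S=F'x-F-F''Gx.$$

A homogeneous term $p$ of degree $j$ contributes $(j-1)(p-p'G)$ to the right-hand side. Apply this to the map $\Phi+r\Psi$. Since $F-F'G=0$, the right-hand side equals $r(\Psi-\Psi'G)$. Consequently

$$S_\Phi=0,\qquad \partial_rS_{\Phi+r\Psi}\big|_{r=0}=H.$$

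Both $S_F(\xi)$ and $S_F'(\xi)$ are rational functions of $\xi$ and of the derivatives of $F$ at $\xi$ up to order three. Their denominators are powers of $(\det F')^{n+1}\det(F'-F''G)$, which is a polynomial in these derivatives.

Let $|\xi|=1$. If the derivatives of $F$ are within $c\theta_0(\xi)$ of those of $\Phi$, this polynomial has modulus at least $\theta_0(\xi)/2$. The two rational functions, and their first and second derivatives, are then $O(\theta_0^{-K})$ for some $K$. Taylor's formula gives

$$S_{F_r}=rH+O(r^2\theta_0^{-K}),\qquad S'_{F_r}=rH'+O(r^2\theta_0^{-K})$$

at $\xi$. Rescaling proves the lemma. $\square$

A *weight* is a function $V$ that is positively homogeneous of degree $n$, Hölder continuous on the unit ball, positive almost everywhere, and satisfies $0\le V(x)\le|x|^n$. Given a weight and $\sigma\in(0,1)$, put

$$
\theta=\min\Big\{\theta_0,\frac{V(H)}{|x|^{2n}}\Big\},\qquad
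\Lambda=\frac{|\det H'|\,V}{V(H)},\qquad
h=\theta^\sigma\min\{1,\Lambda\}.
$$

Set $h=0$ where $\pi=0$ or $V(H)=0$. These functions are homogeneous of degree zero. The function $\Lambda$ is the Jacobian of $H$ with respect to the scale invariant measure $d\nu=dx/V(x)$.

**Lemma 2.** *There are $\beta,r_1>0$ and an integer $D$ such that the following hold on*

$$\mathcal G=\{x:\ 0<|x|\le r_1,\ h(x)\ge|x|^\beta\}.$$

1. *$S$ is defined and $C^1$ near every point of $\mathcal G$, and $\theta/2\le|S(x)|/|x|^2\le C\theta^{-K}$.*
2. *$V(S)>0$ and $|\det S'|\,V/V(S)\ge\Lambda/2$.*
3. *Every point of $\mathbb R^n$ has at most $D$ preimages under $S$ in $\mathcal G$.*

**Proof.** Let $x\in\mathcal G$ and $r=|x|$. Then $\theta\ge r^{\beta/\sigma}$ and $\Lambda\ge r^\beta$. By choosing $\beta$ and then $r_1$ small, we can absorb any fixed powers of $\theta^{-1}$ and $\Lambda^{-1}$ into an arbitrarily small power of $r^{-1}$.

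The definitions give

$$V(H(x))\ge\theta r^{2n},\qquad |H(x)|\ge\theta r^2,\qquad |\det H'(x)|\ge\Lambda\theta r^n.$$

Let $U$ be the closed ball of radius $r^{3/2}$ about $x$. Since $\theta_0$ is Lipschitz on $\mathbb S$, we have $\theta_0\ge\theta(x)/2$ on $U$. Lemma 1 and Cramer's rule now give $\|H'(x)^{-1}\|\le r^{-9/8}$ and, on $U$,

$$
|S-H|\le r^{23/8},\qquad \|S'-H'\|\le r^{15/8},\qquad \|H''\|\le r^{-1/8}.
$$

Assertion 1 follows.

On $U$, both $H'(x)^{-1}H'$ and $H'(x)^{-1}S'$ are within $2r^{1/4}$ of the identity. In particular, $|\det S'(x)|\ge\frac34|\det H'(x)|$. If $\alpha'$ is a Hölder exponent of $V$, then

$$
r^{-2n}\,|V(S(x))-V(H(x))|\le C\theta^{-Kn}r^{7\alpha'/8}\le\theta/4 .
$$

This proves assertion 2.

The derivative bounds also show that $S$ is injective on $U$. By the contraction principle, $H(\tilde x)=S(x)$ has a solution with $|\tilde x-x|\le2r^{7/4}$. At this solution, $\pi(\tilde x)\neq0$ and $H'(\tilde x)$ is nonsingular.

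Suppose that $x,x'\in\mathcal G$ have the same image under $S$ and the same $\tilde x$, with $|x'|\le|x|$. Then $x'\in U$, so $x'=x$. The preimages of a point $b$ therefore correspond injectively to nonsingular solutions of the polynomial system $\pi H=\pi b$. Bézout's theorem bounds their number independently of $b$. $\square$

Put $s_k=1-2^{-k-1}$.

**Theorem 1.** *Let the Standard Assumptions 1 hold. Suppose that, for some weight $V$ and some $\sigma\in(0,1)$,*

$$
\int_{\mathbb S}h^{-s_k}\,V^{-1}\le C^{k+1},\qquad k=0,1,\dots \tag{3}
$$

*Then Schröder's method has order two with density one at $0$.*

**Proof.** Fix $M\ge1$ and $r\le e^{-C_2M}$, where $C_2$ is chosen below. Let $\Omega_0=\{r/2<|x_0|\le r\}$. Along an orbit, write

$$
\ell_k=-\log\min\{1,\Lambda(x_k)\},\qquad b_k=-\log\theta(x_k),\qquad L_k=\sum_{j<k}\ell_j.
$$

These numbers are nonnegative, and $-\log h(x_k)=\ell_k+\sigma b_k$. Let $\Omega_{k+1}$ consist of those $x_0\in\Omega_k$ for which $h(x_k)>0$ and

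$$
s_k(\ell_k+\sigma b_k)\le L_k+(k+1)M. \tag{4}
$$

We first show by induction that, for $x_0\in\Omega_k$, the points $x_0,\dots,x_{k-1}$ lie in $\mathcal G$ and

$$
U_k:=2^{-k}L_k+\sigma\sum_{j<k}2^{-j-1}b_j\le11M, \tag{5}
$$

$$
\big|2^{-k}\log|x_k|-\log|x_0|\big|\le C_1M. \tag{6}
$$

In particular, $x_k$ is defined on $\Omega_k$. The case $k=0$ is trivial.

Let $x_0\in\Omega_{k+1}$. Since $1/s_j\le1+2^{-j}\le2$, inequality (4) gives, for $j\le k$,

$$
\begin{aligned}
U_{j+1}&=U_j+2^{-j-1}(\ell_j+\sigma b_j-L_j)\\
&\le(1+2^{-j-1})U_j+2^{-j}(j+1)M.
\end{aligned}
$$

We have $U_0=0$, $\prod_j(1+2^{-j-1})\le e$ and $\sum_j2^{-j}(j+1)=4$. Hence $U_{k+1}\le4eM<11M$.

It follows that $h(x_k)\ge e^{-22M2^k}$. On the other hand, (6) gives $|x_k|\le e^{-(C_2-C_1)M2^k}$. Thus $x_k\in\mathcal G$, provided that

$$\beta(C_2-C_1)\ge22,\qquad e^{-(C_2-C_1)}\le r_1.$$

Lemma 2 now yields, for $j\le k$,

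$$
\big|\log|x_{j+1}|-2\log|x_j|\big|\le Kb_j+C. \tag{7}
$$

Multiply by $2^{-j-1}$ and sum. This proves (6) for $k+1$ with $C_1=11K/\sigma+C$, a constant independent of $C_2$. The induction is complete.

Next we estimate the sets that are removed. By (6), $S^k(\Omega_k)$ lies in a spherical shell $A_k$ on which $\log|x|$ ranges over an interval of length at most $2^k(2C_1M+1)$. By Lemma 2, the map $S^k$ is at most $D^k$-to-one on $\Omega_k$, and its Jacobian with respect to $\nu$ is at least $2^{-k}e^{-L_k}$. The area formula and (3) give

$$
\int_{\Omega_k}e^{-L_k}h(x_k)^{-s_k}\,d\nu(x_0)
\le(2D)^k\int_{A_k}h^{-s_k}\,d\nu\le MC_3^{k+1}.
$$

On $\Omega_k\setminus\Omega_{k+1}$, the integrand on the left exceeds $e^{(k+1)M}$. For all sufficiently large $M$, therefore,

$$
\nu\Big(\Omega_0\setminus\bigcap_k\Omega_k\Big)\le M\sum_{k\ge0}(C_3e^{-M})^{k+1}\le e^{-M/2}.
$$

Since $V\le r^n$ on $\Omega_0$, the volume of this set is at most $r^ne^{-M/2}$. Summing over dyadic shells bounds the exceptional volume in the ball of radius $r$ by $2r^ne^{-M/2}$.

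For the remaining points, (6) gives the inequalities in (2) with $\delta=e^{-C_1M}$. Moreover, (5) implies $b_k=o(2^k)$, so (6) and (7) give the limit in (2). Definition 1 holds with $\kappa=C_2/C_1$ and any $\alpha<1/(2C_1)$. $\square$

To verify (3), we average over the Taylor coefficients.

**Lemma 3.** *Let $p$ be a polynomial on $[-T,T]^N$ that is affine in each variable separately. For $0<s<1$ and every point $a^*$ of the cube,*

$$
\int_{[-T,T]^N}|p(a)|^{-s}\,da\le\Big(\frac{8T}{1-s}\Big)^N|p(a^*)|^{-s}.
$$

**Proof.** Let $N=1$ and $m=\max|p|>0$. If $|p'|\le m/(4T)$, then $|p|\ge m/2$, and the integral is at most $4Tm^{-s}$. Otherwise it is at most

$$2\int_0^T(|p'|a)^{-s}\,da\le\frac{8T}{1-s}\,m^{-s}.$$

For general $N$, apply this bound to the variables in turn. $\square$

We also use two elementary observations.

- **(a)** Suppose that nonnegative functions $I_k$ of the coefficients have integrals $O(2^{kN})$ over each ball. Then $\sum_k2^{-k(N+1)}I_k$ is finite almost everywhere. For almost every choice of coefficients, therefore, $I_k\le C^{k+1}$ for some $C$.
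- **(b)** If $p\ne0$ is a homogeneous polynomial of degree $j\ge1$, then $|p|^{-s}$ is integrable on $\mathbb S$ for $0<s<1/j$. To see this, rotate so that $p$ has degree $j$ in one variable, and factor it in that variable.

## 3. Roots with a one-dimensional null space

In case (I) we have $\Phi=(f,y)$ and $\Psi=(g,Q)$. Put $d=n-1$ and $\mathbf e=(1,0)$, and assume $f(\mathbf e)\ne0$. Subscripts $t$ and $y$ denote partial derivatives. Define

$$
z=(\mu-1)\frac f{f_t},\qquad
\chi=(\mu-1)ff_{tt}-(\mu-2)f_t^2=f_t^2(1-z_t).
$$

Euler's identity gives $G_0=x-z\mathbf e$. The first row of $B$ is $(\chi/f_t,\ \omega)$, where $\omega=zf_{ty}-(\mu-2)f_y$, and the other rows are $(0,I)$. Thus $\pi=f_t^n\chi$, which is nonzero at $\mathbf e$.

With

$$
\gamma=zg_t-\mu g,\qquad u=\gamma f_t/\chi,\qquad \eta=zQ_t-Q,
$$

we obtain

$$
H=H_0-\frac{f_t}{\chi}\,(\omega\cdot\eta)\,\mathbf e,\qquad H_0=(u,\eta). \tag{8}
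$$

Let $R=1+|z|$. On $\mathbb S$,

$$
R\le C/|f_t|,\qquad |\eta|\le CR,\qquad |H|\le CR/|\chi|. \tag{9}
$$

For $\rho>0$, let $\mathbb S_\rho=\{x\in\mathbb S:|y|\ge\rho\}$. Finally, put

$$w=|f_t|+|f|^{n+1}f_{tt}^2.$$

**Lemma 4.** *Fix $f$ and $\rho>0$. There are $T,c>0$ such that, for every $x\in\mathbb S_\rho$ with $\pi(x)\ne0$, some $g$ and $Q$ with coefficients in $[-T,T]$ satisfy*

$$|\det H_0'(x)|\ge cR^nw/|\chi|.$$

**Proof.** Since $|y|\ge\rho$, we can prescribe $(g,g_t,g_{tt})\in[-1,1]^3$ at $x$ with uniformly bounded coefficients. Note that

$$\gamma_t=zg_{tt}+(z_t-\mu)g_t.$$

Take $Q=(\alpha_1t-l(y))\,y$, where $l$ is a linear form with a prescribed value $\alpha_0\in[-3,3]$ at the given $y$, and $\alpha_1\in\{0,1\}$. Then $\eta=\lambda y$, where $\lambda$ is homogeneous of degree one and, at $x$,

$$\lambda=\alpha_1(z-t)+\alpha_0,\qquad \lambda_t=\alpha_1(z_t-1).$$

The matrix $H_0'(x)$ preserves the plane spanned by $\mathbf e$ and $(0,y)$, and acts as $\lambda I$ on the quotient. Euler's identity for $u$ and $\lambda$ therefore gives

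$$
\det H_0'=2\lambda^{d-1}(\lambda u_t-u\lambda_t). \tag{10}
$$

We first obtain the lower bound $cR^n|f_t/\chi|$ in three cases.

*Case $|z|\ge1$.* Take $(g,g_t,g_{tt})=(0,0,1)$, so that $u=0$ and $u_t=zf_t/\chi$. Take $\alpha_1=1$ and $\alpha_0=\pm2$ with the sign of $z-t$. Then $|\lambda|\ge R$, and (10) has modulus at least $R^n|f_t/\chi|$.

*Case $|z|<1$ and $|z_t-\mu|\ge\frac12$.* Take $(g,g_t,g_{tt})=(z/\mu,1,0)$, $\alpha_1=0$ and $\alpha_0=1$. Then $u=0$, and (10) has modulus at least $|f_t/\chi|$. This suffices because $R<2$.

*Case $|z|<1$ and $|z_t-\mu|<\frac12$.* Here $z_t-1>\frac12$. Take $(g,g_t,g_{tt})=(1,0,0)$. For each $\alpha_1\in\{0,1\}$, choose $\alpha_0$ so that $\lambda=1$. The two values of (10) differ in modulus by $2\mu|z_t-1||f_t/\chi|$. One of them has modulus at least $|f_t/\chi|$.

It remains to treat points where $|f_t|\le c_0|f|^{n+1}f_{tt}^2$ for a small constant $c_0$. Take $(g,g_t,g_{tt})=(0,1,0)$, $\alpha_1=1$ and $\alpha_0=0$. At $x$ we have

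$$
f_t\lambda=(\mu-1)f-tf_t,\qquad f_t^2\lambda_t=-\chi,\qquad \chi u=(\mu-1)f,
$$

and $\chi^2u_t$ is bounded. Substitution in (10) gives

$$
f_t^n\chi^2\det H_0'=2(\mu-1)^{n+1}f^{n+1}f_{tt}^2+O(|f_t|).
$$

If $c_0$ is small, the right-hand side has modulus at least $cw$. Since $R\le C/|f_t|$ and $|\chi|\le C$, the lemma follows. $\square$

**Theorem 2.** *Let $n\ge2$ and $\mu\ge2$. For almost every $(f,g,Q)$, Schröder's method has order two with density one at $0$ for every $C^{\mu+2}$ map of the form* (I).

**Proof.** We impose three conditions on the coefficients, construct a weight, and verify (3). The conditions are Borel, so Fubini's theorem allows us to impose them successively. The parameter $\rho$ runs through $1,\frac12,\frac13,\dots$

*Step 1: the condition on $f$.* Let $p=1+1/(n+2)$. For $x\in\mathbb S_\rho$, the linear map from the coefficients of $f$ to $(f,f_t,f_{tt})(x)$ has a uniformly bounded right inverse. Also,

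$$
\int_{[-T,T]^3}\big(|v_1|+|v_0|^{n+1}v_2^2\big)^{-p}dv
\le C\int_{[-T,T]^2}\big(|v_0|^{n+1}v_2^2\big)^{1-p}dv_0\,dv_2<\infty.
$$

Hence almost every $f$ satisfies $f(\mathbf e)\ne0$ and $1/w\in L^p(\mathbb S_\rho)$ for all $\rho$. Fix such an $f$.

By observation (b) and Hölder's inequality, there is $\tau\in(0,1)$, depending only on $n$ and $\mu$, such that

$$
\int_{\mathbb S_\rho}|\pi|^{-2\tau}w^{-1}<\infty\qquad\text{for all }\rho. \tag{11}
$$

*Step 2: averaging over $g$ and $Q$.* Fix $x\in\mathbb S_\rho$ with $\pi(x)\ne0$, and let $(g^*,Q^*)$ be given by Lemma 4. The determinant $\det H_0'(x)$ is linear in $g$. It is affine in each coefficient of $Q$, because that coefficient enters only one row. By (8), $\det H'-\det H_0'$ is independent of $g$.

For any $Q$, one of the choices $g=\pm g^*$ therefore makes $|\det H'|$ at least as large as $|\det H_0'|$ evaluated at $(g^*,Q)$. Apply Lemma 3 first to $\det H'$ as a function of $g$, and then to $\det H_0'$ as a function of $Q$. On every sufficiently large cube this gives

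$$
\iint|\det H'(x)|^{-s}\,dg\,dQ\le C(1-s)^{-N}\big(R^nw/|\chi|\big)^{-s},
$$

where $N$ is the number of coefficients of $(g,Q)$.

Put $\mathcal K=R^n|\chi|^{-1}|\pi|^{-2\tau}$. We use $v^s\le1+v$, then (11), then observation (a). For almost every $(g,Q)$ and every $\rho$, we obtain

$$
\int_{\mathbb S_\rho}\big(\mathcal K/|\det H'|\big)^{s_k}\le C^{k+1},\qquad k\ge0, \tag{12}
$$

with $C$ depending on $\rho$ and on the coefficients.

*Step 3: the orbit of the null vector.* Put $p_0=\mathbf e$ and $p_{j+1}=H(p_j)$. We claim that, for almost every $(g,Q)$, all these points are defined and

$$
\pi(p_j)\det H'(p_j)\ne0,\qquad j\ge0. \tag{13}
$$

The expressions in (13) are rational in the coefficients. It is therefore enough to exhibit one choice for which they are all defined and nonzero.

Take $g=t^{\mu+1}$ and $Q=ty$. Then

$$H(t\mathbf e)=-\frac{t^2}{\mu f(\mathbf e)}\,\mathbf e.$$

The matrix $H'(\mathbf e)$ is block triangular, with diagonal blocks $-2/(\mu f(\mathbf e))$ and $-I/\mu$. All $p_j$ are nonzero multiples of $\mathbf e$, so (13) holds.

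From now on, fix coefficients satisfying (12) and (13). Since $H'(x)x=2H(x)$, every $p_j$ is nonzero.

*Step 4: the weight.* Let $a_j=\max\{0,d-\tau(3/2)^j\}$, and define

$$
V(x)=\min_{j:\,a_j>0}\ |x|^{n-a_j}\operatorname{dist}(x,\mathbb Rp_j)^{a_j}.
$$

The minimum is over finitely many indices, so $V$ is a weight. Since $\mathbb S$ has dimension $d>a_0$, some power of $1/V$ greater than one is integrable on $\mathbb S$.

Choose unit linear forms $l_j$ that vanish at $p_j$. Then $V(H)\ge\min_{a_j>0}|l_j(H)|^n$. None of the polynomials $l_j(\pi H)$ is zero, because $\det H'\not\equiv0$. By observation (b) and Hölder's inequality, we can choose $\sigma\in(0,\tau/(2d))$ so that

$$
\int_{\mathbb S}\theta^{-\sigma}V^{-1}<\infty.
$$

Since $h^{-s}\le\theta^{-\sigma}+(\theta^\sigma\Lambda)^{-s}$, it remains to estimate the integral of $(\theta^\sigma\Lambda)^{-s_k}/V$.

Consider first a small neighborhood in $\mathbb S$ of a zero of $V$. Let $j$ be the least index for which this zero lies on $\mathbb Rp_j$, and put $\varrho=\operatorname{dist}(x,\mathbb Rp_j)$. By (13), $H$ is smooth in this neighborhood, and $\theta_0$ and $|\det H'|$ are bounded below. We also have $V\ge c\varrho^{a_j}$ and $V(H)\le C\varrho^{a_{j+1}}$. Therefore

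$$
\frac{(\theta^\sigma\Lambda)^{-s_k}}V\le\frac1V+C\,\frac{V(H)^{1-\sigma}}{V^2}
\le\frac1V+C\varrho^{(1-\sigma)a_{j+1}-2a_j}.
$$

The last exponent is at least $-d+\tau/2-\sigma d$, which exceeds $-d$. The integral over this neighborhood is thus bounded independently of $k$.

The rest of the sphere lies in some $\mathbb S_\rho$, and $V\ge c$ there. The term $j=0$ in the definition of $V$, together with (9), gives

$$
V(H)\le|H|^{1+\tau}|\eta|^{d-\tau}\le CR^n|\chi|^{-1-\tau}.
$$

The right-hand side is bounded below by a positive constant. Using also $\sigma\le\tau$ and $|\pi|\le C|\chi|$, we obtain

$$
\theta^{-\sigma}V(H)\le\theta_0^{-\sigma}V(H)+V(H)^{1-\sigma}\le C\mathcal K.
$$

Hence $(\theta^\sigma\Lambda)^{-1}\le C\mathcal K/|\det H'|$ on this part of the sphere, and (12) gives the required bound. Condition (3) holds, and Theorem 1 applies. $\square$

## 4. Roots with vanishing Jacobian

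**Theorem 3.** *Let $n\ge2$ and $\mu\ge2$. For almost every $(\Phi,\Psi)$, Schröder's method has order two with density one at $0$ for every $C^{\mu+2}$ map of the form* (II).

**Proof.** Here $G_0=x/\mu$ and $B=\Phi'/\mu$, so

$$
H=-(\Phi')^{-1}\Psi,\qquad \pi=\mu^{-n}(\det\Phi')^{n+2}.
$$

The polynomial $\pi$ is nonzero for almost every $\Phi$. Take $V=|x|^n$ and $0<\sigma<1/(n+3)$.

Use a Euclidean norm on the coefficients that is invariant under rotations of $x$. The integral of $h(x)^{-s}$ over a ball of coefficients is then independent of $x\in\mathbb S$. By observation (a), it suffices to show that its integral over every cube is $O((1-s)^{-N})$ for some fixed $N$, at the single point $x=\mathbf e$.

Write $x=(t,y)$ and $d=n-1$ as before. Put $A=\Phi'(\mathbf e)$ and $v=\Psi(\mathbf e)$, so that $H=-A^{-1}v$ at $\mathbf e$. Let $\bar H$ denote the last $d$ components of this vector. Differentiating $\Phi'H=-\Psi$ gives

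$$
|\det H'|=\frac{|\Delta|}{|\det A|},\qquad \Delta=\det(\Psi'+\Phi''H).
$$

The first column of the matrix defining $\Delta$ is $(\mu+1)v+(\mu-1)AH=2v$. Its remaining columns have the form $Z_0+Z_1$, where $Z_0$ depends only on $(A,v)$ and

$$Z_1=\Psi_y(\mathbf e)+\Phi_{yy}(\mathbf e)\bar H.$$

The coefficients in $\Psi_y(\mathbf e)$ and $\Phi_{yy}(\mathbf e)$ do not occur in $A$ or $v$. Each enters only one row, so $\Delta$ is affine in each of them. As they range over a cube, $Z_1$ takes all values of norm at most $c(1+|\bar H|)$.

Let $Z_1$ be $\xi$ times a matrix whose columns form an orthonormal basis of $v^\perp$. Then $\Delta$ is a polynomial of degree $d$ in $\xi$, with leading coefficient $\pm2|v|$. Its maximum modulus over the cube is therefore at least $c|v|(1+|\bar H|)^d$.

Apply Lemma 3 with $(A,v)$ fixed, and use $|\det A||H|\le C|v|$. The integral of $h^{-s}$ over the other coefficients is at most $C(1-s)^{-N}$ times

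$$
\theta^{-\sigma}\Big(1+\frac{|H|^d}{(1+|\bar H|)^d}\Big)
\le\theta^{-\sigma}\Big(1+|H|^\sigma\Big(\frac{|H|}{|\bar H|}\Big)^{d-\sigma}\Big).
$$

For $(A,v)$ in a bounded set, $c|v|\le|H|\le C/|\det A|$. The last expression is consequently at most

$$
C\big(|\det A|\,|v|\big)^{-(n+3)\sigma}\big(|H|/|\bar H|\big)^{d-\sigma}. \tag{14}
$$

Integrate (14) with $A$ in a Frobenius ball. Replacing $A$ by $AO$, with $O$ orthogonal, preserves this ball and $|\det A|$, and replaces $H$ by $O^TH$. The average of the last factor over $O$ is a finite constant, because $\mathbb S$ has dimension $d>d-\sigma$. The first factor is integrable by Lemma 3 and the choice of $\sigma$.

Thus (3) holds for almost every $(\Phi,\Psi)$, and Theorem 1 applies. $\square$

**Corollary 1.** *Fix an $n\times n$ matrix $A$ of rank $n-1$ or $0$. For almost every pair of second and third derivatives at $x^*$, Schröder's method has order two with density one for every $C^4$ map with these derivatives, $F(x^*)=0$ and $F'(x^*)=A$. For $n=2$, this applies to every singular matrix $A$.*

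**Proof.** Linear changes of the variables and the equations, depending only on $A$, give the form (I) or (II) with $\mu=2$. The coefficients in Theorem 2 or 3 are a surjective linear function of the second and third derivatives. The changes of variables affect only the constants in Definition 1. $\square$

## 5. Examples

The following examples are exact, and all have $n=2$.

**Example 1: the convergence need not be Q-quadratic.** Consider case (I) with $\mu=2$. After scaling the first equation and completing the square, we may take $f=t^2+c_1y^2$. Let $c_2$ be the coefficient of $ty$ in $Q$, and $c_3$ that of $ty^2$ in $g$. Assume the open condition

$$0<|c_3|<|c_1c_2|.$$

For small $q=t/y$ we have $\theta_0\ge cq^2$. On the region

$$0<|q|\le q_0,\qquad 0<|y|\le|q|^{2K+1},$$

formula (8) and Lemma 1 give

$$
S(t,y)=y^2\Big(\frac{c_3}2+O(q),\ \ \frac{c_1c_2}{2q}+O(1)\Big).
$$

For small $q_0$ this region is mapped into itself, and

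$$q_{k+1}=\Big(\frac{c_3}{c_1c_2}+O(q_k)\Big)q_k.$$

Hence $q_k\to0$ geometrically, and $|x_{k+1}|/|x_k|^2\ge c/|q_k|\to\infty$. The region has positive density at the origin. The conclusion of Theorem 2 therefore cannot be strengthened to a bound $\varepsilon_{k+1}\le C\varepsilon_k^2$, even with $C$ depending on $x_0$.

**Example 2: an exceptional double root.** For $F=(t^2,\ y+ty)$,

$$
S(t,y)=\Big(0,\ -\frac{ty}{(1+t)(2+t)}\Big).
$$

From almost every starting point, $x_1\ne0$ and $F'(x_1)$ is singular. The second step is undefined. Thus the condition $f(\mathbf e)\ne0$ alone is not sufficient in Theorem 2.

**Example 3: a triple root without Q-superlinear convergence.** The map

$$F=(t^3+ty,\ y-t^2)$$

has a root of multiplicity three at the origin. The term $ty$ prevents it from having the form (I) with $\mu=3$. For $\mu=2$ it has $f(\mathbf e)=0$.

The step (1) is undefined when $t=0$. For $t\ne0$ and $q=y/t^2$, direct calculation gives

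$$
S(t,y)=\frac{\big(t(q^2+4q-1),\ -t^2(q^2+2q+5)\big)}{3q^2+18q+19}.
$$

In particular, $S$ never vanishes, and along an infinite sequence of iterates,

$$
q_{k+1}=-\frac{(q_k^2+2q_k+5)(3q_k^2+18q_k+19)}{(q_k^2+4q_k-1)^2}.
$$

Suppose that $x_k\to0$ Q-superlinearly. Along any subsequence on which $q_k$ is bounded, we have $|x_k|\le2|t_k|$ eventually, and hence $q_k^2+4q_k-1\to0$. The numerator of $q_{k+1}$ does not vanish at the zeros of this quadratic, so $|q_{k+1}|\to\infty$ along that subsequence.

In every case, therefore, $|q_k|\to\infty$ along some subsequence. Its successors $q_{k+1}$ tend to $-3$. They form a bounded subsequence on which $q^2+4q-1\to-4$, a contradiction. No sequence of Schröder iterates converges Q-superlinearly to this root.

Two questions remain open. Theorems 2 and 3 show that the exceptional coefficients form a null set, but they do not give an explicit test for membership. Theorem 1 also applies to null spaces of intermediate dimension, but we have not established (3) in that case.
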